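# Tight Randomized Bounds for Healthcare Rationing with Dynamic Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganesh, Ghosal, Prakash HV and Nimbhorkar studied the online allocation of vaccines under category quotas, with utilities discounted by a factor $\delta\in(0,1)$ per day. They obtained competitive ratio $1+\delta$ with daily quotas, and $1+\delta+\delta\theta$ when overall quotas are added. Here $\theta$ is the ratio of the largest priority to the smallest. We improve both bounds using randomization, for indivisible doses and an oblivious adversary.

With overall quotas, we determine the optimal ratio up to an absolute additive constant for all $\delta$ and $\theta$. For fixed $\delta$ and $\theta\to\infty$ the error vanishes: the optimal ratio is $1+\kappa_\delta\ln\theta+o(1)$ for an explicit $\kappa_\delta\in(0,1)$. We also beat the earlier bound for every $\theta>1$. With daily quotas only, we beat both $1+\delta$ and $\mathrm e/(\mathrm e-1)$ for every $\delta$. For $\delta\le1/4$ we show that the optimal ratio is exactly $1+\delta/(1+2\sqrt\delta)$.

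## 1 Introduction

A vaccination programme has to decide whom to serve today without knowing who will come tomorrow. Doses arrive daily, quotas protect different groups, and an early dose is worth more than a late one. Ganesh et al. [1] modelled this as an online matching problem and analysed the algorithm that maximizes each day's utility.

That algorithm loses utility in two ways. It may serve a person who could have waited in place of one who cannot. It may also exhaust a category's overall quota just before people of high priority appear. The second loss makes its competitive ratio linear in the spread of the priorities, and no deterministic algorithm does better. We study how much of this loss a lottery can avoid.

### 1.1 Related Work

Rationing through reserve categories was developed in [2,3], and [4] treats stochastic arrivals. For the two models considered here, the best earlier bounds we know of are those of [1, Theorem 2].

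Without discounting, the optimal ratio for online bipartite matching is $\mathrm e/(\mathrm e-1)$ [5], also with vertex weights [6]. Matroid constraints on the offline side are handled in [7]. Our first algorithm is the perturbed greedy rule of [6] with a perturbation depending on $\delta$, and its analysis follows the gain-sharing method of [8]. Feng, Niazadeh and Saberi [9] and Feng and Niazadeh [10] used convex programs to obtain optimal ratios for two batches and, fractionally, for any fixed number of batches. We use their technique for an unbounded number of days and integral allocations. Decaying values have also been studied in scheduling [11] and in matching with retained requests [12].

Logarithmic ratios are familiar from one-way trading and online booking [13,14], whose lower-bound argument we adapt. The closest result on matching is by Ma and Simchi-Levi [15], who give tight ratios for undiscounted bipartite matching with several prices per item. For divisible or large inventories see [16,17]. We borrow from Lin et al. [16] the idea of planning with an enlarged daily allowance.

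Under overall quotas, each vaccination consumes two indivisible resources that persist over time, namely a person and a unit of quota. This is a three-dimensional matching problem. For unweighted three-uniform hypergraphs, Borst, Kashaev and Koh [18] found the optimal fractional ratio and left the integral one open. Lossless and nearly lossless online rounding schemes are known for other kinds of fractional matchings [19,20]. Ours uses the device, familiar from contention resolution [21], of dividing a target probability by the probability that acceptance is possible.

### 1.2 The Models

Both models are from [1].

*Model 1.* There are agents $i\in A$, categories $c$, and days $t=1,\dots,T$. Each agent is eligible for some categories and available on some days. She can be served at most once, through such a category on such a day. Day $t$ has supply $s_t$, and category $c$ has daily quota $q_{ct}$. Serving $i$ on day $t$ yields utility $\alpha_i\delta^{t-1}$. We scale the priorities $\alpha_i$ to lie in $[1,\theta]$.

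*Model 2.* In addition, at most $q_c$ agents may be served through $c$ over all days.

Supplies and quotas are integers, which we may take to be at most $|A|$. Availability is fixed beforehand but revealed one day at a time. The other data are known. An algorithm has *competitive ratio* $R$ if its expected utility is always at least $\mathrm{OPT}/R$, where $\mathrm{OPT}$ is the offline optimum. Let $R_1(\delta)$ and $R_2(\delta,\theta)$ be the infima of the ratios of randomized online algorithms in the two models.

### 1.3 Our Contributions

**Theorem 1.** *In Model 1:*

1. *For every $\delta\in(0,1)$,*
$$1+\frac{\delta}{1+2\sqrt\delta}\le R_1(\delta)\le 1+\frac1{\mathrm e\ln(\mathrm e/\delta)-1}.$$
2. *For $\delta\le1/4$, the lower bound holds with equality.*

The upper bound in part 1 is always below $\mathrm e/(\mathrm e-1)$. It is below $1+\delta$ for $\delta\ge1/4$, because $\mathrm e\delta\ln(\mathrm e/\delta)-\delta-1$ is concave and is positive at $1/4$ and $1$. Together with part 2, this improves the bound of [1] for every $\delta$.

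Our main result concerns Model 2. Define
$$\rho=\rho(\delta,\theta)=1+\max_{m=1,2,\dots} m\left(1-\frac{\theta^{-1/m}}{\delta}\right)^{+},$$
where $x^+=\max\{x,0\}$.

**Theorem 2.** *In Model 2, for all $\delta\in(0,1)$ and $\theta\ge1$,*
$$\rho\le R_2(\delta,\theta)\le\rho+\min\{2\ln\rho+12,\ C\rho^{-1/4}\},$$
*where $C$ is an absolute constant. For fixed $\delta$ and $\theta\to\infty$,*
$$R_2(\delta,\theta)=1+\kappa_\delta\ln\theta+o(1),$$
*where $\kappa_\delta$ is the unique solution in $(0,1)$ of $\delta\kappa=\mathrm e^{1-1/\kappa}$.*

Our constant $C$ is large. For moderate $\theta$ the next bound is more useful.

**Theorem 3.** *In Model 2, for all $\delta\in(0,1)$, $\theta>1$ and $r\in[1/\theta,1]$,*
$$R_2(\delta,\theta)\le(1+\delta+r\delta\theta)\left(1+\frac{\theta}{\theta-1}(r-1-\ln r)\right).$$

At $r=1$ the right side equals $1+\delta+\delta\theta$ and has derivative $\delta\theta>0$. Its minimum is therefore strictly below the bound of [1]. For example, the experiments in [1] include $\delta=0.95$ and $\theta=9$. There the guarantees improve from $1.95$ to $1.54$ in Model 1, and from $10.5$ to $7$ in Model 2 (take $r=1/5$).

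*Scope.* Each upper bound is attained in polynomial time up to any fixed additive loss. Eligibility, supplies and quotas are respected in every run. Except in Section 3.1, our algorithms may withhold doses. In Model 2 this cannot be avoided, since a non-wasteful algorithm has ratio at least $\delta\theta$ (Section 4.4). We make no claims about incentives.

## 2 Prices and Lotteries

In Model 1, the *resources* are the agents, and an *edge* of day $t$ is a singleton $\{i\}$ with $i$ available. In Model 2, we represent each overall quota $q_c$ by $q_c$ *tokens*, which are also resources. An edge is then a pair $\{i,u\}$, where $i$ is available and eligible for the category of token $u$. We write $\alpha_e$ for the priority of the agent in $e$.

A *schedule* for day $t$ is a set of disjoint edges that can be served within that day's supply and daily quotas. An allocation consists of one schedule per day, with no resource used twice. Let $\mathcal P_t$ be the convex hull of the incidence vectors of the schedules. We skip initial days that have no nonempty schedule, so we may assume $\mathrm{OPT}\ge1$.

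### 2.1 The pricing rule and its charging scheme

On day $t$ we specify a down-closed polytope $\mathcal K_t$ of nonnegative edge vectors. For each resource $v$ we also specify a continuous, nondecreasing, nonnegative function $F_v$. Write $z(v)=\sum_{e\ni v}z_e$. The *pricing rule* chooses $z=z^t\in\mathcal K_t$ to maximize the concave function
$$\sum_e\alpha_ez_e-\sum_v\int_0^{z(v)}F_v(x)\,dx.$$
Call $f_v=F_v(z(v))$ the *price* of $v$, and $w_e=\alpha_e-\sum_{v\in e}f_v$ the *margin* of $e$. First-order optimality gives
$$w\cdot z\ge w\cdot z'\qquad\text{for all }z'\in\mathcal K_t.\tag{1}$$
In particular, $z_e>0$ implies $w_e\ge0$.

Every resource has a *balance*, initially zero unless stated otherwise. If its morning balance is $p_v$, its evening balance is $P_v=p_v+z(v)f_v$. Its balance the next morning is $P_v/\delta$.

**Lemma 1.** *Suppose that on each day there are numbers $\nu_e\ge0$ such that $(\nu_e\mathbf 1[e\in N])_e\in\mathcal K_t$ for every schedule $N$, and every edge satisfies*
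$$\sum_{v\in e}P_v+\nu_ew_e^+\ge\gamma\alpha_e.\tag{2}$$
*If the initial balances are nonnegative and sum to $p_0$, then $\sum_t\delta^{t-1}\sum_e\alpha_ez^t_e\ge\gamma\,\mathrm{OPT}-p_0$.*

*Proof.* Let $N_t$ be the schedules of an optimal allocation. Multiply (2) by $\delta^{t-1}$ and sum over all $t$ and $e\in N_t$. Applying (1) to the edges of $N_t$ with positive margin gives $\sum_{e\in N_t}\nu_ew_e^+\le w\cdot z^t$.

Each resource occurs in at most one optimal edge. Moreover, $\delta^{t-1}P_v$ equals the initial balance of $v$ plus the sum of its discounted receipts $\delta^{t'-1}z^{t'}(v)f_v$ over days $t'\le t$. The claim follows from the daily identity $\sum_e\alpha_ez_e=w\cdot z+\sum_vz(v)f_v$. ∎

### 2.2 Maintaining a lottery

We keep a list of *scenarios* $\omega$ with probabilities $\pi_\omega$. Each scenario is an allocation for the past days, and one of them has actually been carried out. Let $\mathcal P_t(\omega)$ be the convex hull of the schedules that avoid the resources used in $\omega$. The *lottery polytope* is $\mathcal L_t=\sum_\omega\pi_\omega\mathcal P_t(\omega)$. It is down-closed.

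Any $z\in\mathcal L_t$ can be written as $\sum_{\omega,N}\pi_{\omega,N}\mathbf 1_N$, with $N$ feasible after $\omega$ and $\sum_N\pi_{\omega,N}=\pi_\omega$. In the actual scenario $\omega$, we serve $N$ with probability $\pi_{\omega,N}/\pi_\omega$. Each edge is then served with probability exactly $z_e$, and the pairs $(\omega,N)$ become the new scenarios. We choose a basic solution of these equations, so the list grows by at most the number of edges per day.

Let $\nu_e$ be the probability that all resources of $e$ are still unused. Taking in each scenario the unused edges of a schedule $N$ shows that
$$(\nu_e\mathbf 1[e\in N])_e\in\mathcal L_t.\tag{3}$$

## 3 Online Algorithms for Model 1

### 3.1 An algorithm for every discount factor

*Outline of the algorithm.* Let $\beta=\ln(\mathrm e/\delta)$ and $g(y)=\mathrm e^{\beta(y-1)}$. Each agent draws an independent uniform $Y_i\in[0,1]$ once, and receives the *bid* $b_i=\alpha_i(1-g(Y_i))$. Almost surely the bids are positive and distinct.

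The schedules of day $t$ form a truncated transversal matroid on $A$, in which unavailable agents are loops. Let $W_t$ be the set of agents still waiting. We scan $W_t$ in decreasing order of bids and serve the greedy basis $S_t$.

### 3.2 Charging scheme

*Proof (of the upper bound in Theorem 1(1)).* For $W\subseteq A$, define
$$h_t(i,W)=\sup\{b>0: i\text{ is spanned on day }t\text{ by }\{j\in W:b_j\ge b\}\},$$
with $\sup\emptyset=0$. Let $N_t$ be the optimal schedule for day $t$. Since $N_t$ is independent, for every $b>0$ we have
$$|\{i\in N_t:h_t(i,W_t)\ge b\}|\le\operatorname{rank}\{j\in W_t:b_j\ge b\}=|\{j\in S_t:b_j\ge b\}|.$$
Integrating over $b$ gives $\sum_{i\in N_t}h_t(i,W_t)\le\sum_{j\in S_t}b_j$.

Credit each $i\in N_t$ with $\delta^{t-1}h_t(i,W_t)$. If the algorithm serves her on day $t'$, credit her with a further $\delta^{t'-1}\alpha_ig(Y_i)$. The total credit is at most the algorithm's utility.

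Fix $i\in N_t$ and the draws of all other agents. Let $W'_{t'}$ be the waiting sets in the run without $i$, and put $\tau_{t'}=h_{t'}(i,W'_{t'})$. The two runs agree until $i$ is served, so she is served on the first day $t'$ with $b_i>\tau_{t'}$.

Greedy rejects an agent exactly when higher waiting bidders span her. An agent rejected from a waiting set is therefore rejected from any superset. By induction $W'_t\subseteq W_t$, and hence $h_t(i,W_t)\ge\tau_t$ for every value of $Y_i$.

Choose $\xi\in[0,1]$ such that $b_i>\tau_t$ exactly when $Y_i<\xi$. Then $\tau_t\ge\alpha_i(1-g(\xi))$. There is an $x\le\xi$ such that $i$ is served before day $t$ when $Y_i<x$, and on day $t$ when $x<Y_i<\xi$. In units of $\alpha_i\delta^{t-1}$, her credit is at least

- $g(Y_i)/\delta+1-g(\xi)$ if $Y_i<x$;
- $1$ if $x<Y_i<\xi$, because then $h_t(i,W_t)\ge b_i$;
- $1-g(\xi)$ if $Y_i>\xi$.

With $d=\xi-x$, her expected credit is thus at least
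$$1-(1-d)g(\xi)+\frac1\delta\int_0^xg(y)\,dy=1-\frac1{\mathrm e\beta}+g(x)\left(\frac1{\delta\beta}-(1-d)\mathrm e^{\beta d}\right).$$
The maximum of $(1-d)\mathrm e^{\beta d}$ is $\mathrm e^{\beta-1}/\beta=1/(\delta\beta)$. The expected utility is therefore at least $(1-1/(\mathrm e\beta))\,\mathrm{OPT}$. ∎

### 3.3 An optimal algorithm for $\delta\le1/4$

Put $\sigma=\sqrt\delta\le1/2$, $y_*=1/(1+\sigma)$ and $\Gamma=2y_*-y_*^2$. Then $1/\Gamma=1+\delta/(1+2\sigma)$. Let $\zeta(y)=(y-y_*)^2/y$ for $y>y_*$, and $\zeta(y)=0$ otherwise. On $[0,1]$ define
$$\varphi(y)=\Gamma-y+\zeta(y)=\begin{cases}\Gamma-y,&y\le y_*,\\ y_*^2(1/y-1),&y\ge y_*.\end{cases}$$
This function is $1$-Lipschitz and decreases from $\Gamma$ to $0$.

*Outline of the algorithm.* Apply the pricing rule to $\mathcal L_t$, and carry out the result as in Section 2.2. Suppose agent $i$ is still waiting with probability $y$. Use $F_i(\Delta)=\alpha_if(y,y-\Delta)$, where
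$$f(y,y')=\begin{cases}0,&y\le y_*,\\ \min\{\delta,\zeta(y)/y'\},&y>y_*.\end{cases}$$
The last expression is read as $\delta$ when $y'\le0$.

**Lemma 2.** *For $0\le y'\le y\le1$, we have $\varphi(y)+(y-y')f(y,y')\ge\delta\varphi(y')$.*

*Proof.* Since $\sigma\le1/2$, we have $(1-\delta)\Gamma=(1+\sigma-2\sigma^2)y_*\ge y_*$. So if $y\le y_*$, then $\varphi(y)\ge\delta\Gamma\ge\delta\varphi(y')$. If $f(y,y')=\delta$, the Lipschitz property gives the claim.

In the remaining case $y>y_*$, and the left side equals
$$H(y')=\Gamma-y+\frac{(y-y_*)^2}{y'}.$$
We show that $H\ge\delta\varphi$ on all of $(0,y]$. By the AM–GM inequality,
$$H(y')-\delta(\Gamma-y')\ge(1-\delta)\Gamma-y+2\sigma(y-y_*).$$
The right side is nonincreasing in $y$ and vanishes at $y=1$. This settles $y'\le y_*$. On $[y_*,y]$, both $H$ and $\delta\varphi$ are affine in $1/y'$. The inequality holds at $y_*$, and it holds at $y$ because $H(y)=\varphi(y)\ge0$. Hence it holds in between. ∎

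*Proof (of the upper bound in Theorem 1(2)).* Since $\varphi(1)=0$, Lemma 2 shows by induction that $p_i\ge\alpha_i\varphi(y)$ every morning. For $e=\{i\}$, (3) holds with $\nu_e=y$. Writing $y'=y-z(i)$ and $f=f(y,y')$, we get
$$P_i+yw_e^+\ge\alpha_i\big(\varphi(y)+(y-y')f+y(1-f)\big)=\alpha_i\big(\Gamma+\zeta(y)-y'f\big)\ge\Gamma\alpha_i.$$
Lemma 1 applies with $\gamma=\Gamma$. ∎

### 3.4 Tight example

*Proof (of the lower bound in Theorem 1).* Let $\delta=\sigma^2\in(0,1)$ be arbitrary. Take $n$ agents of priority $1$ and one category with daily quota $n$. On day 1 everyone is available and the supply is $k=xn$. On day 2 a uniformly random set of $n-k$ agents is available and the supply is $n$.

On every such input, $\mathrm{OPT}=n(x+\delta(1-x))$. An algorithm that serves $j\le k$ agents on day 1 has expected utility at most
$$j+\delta(n-k)(1-j/n)\le n\big(x+\delta(1-x)^2\big).$$
As $x\to\sigma/(1+\sigma)$, this bound divided by $\mathrm{OPT}$ tends to $(1+2\sigma)/(1+\sigma)^2$. ∎

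Against a deterministic algorithm, take $n=2$ and $k=1$, and let only the served agent return. This forces ratio $1+\delta$.

## 4 Online Algorithms for Model 2

We first prove Theorem 3. For Theorem 2, we then build a fractional plan in which only the tokens are heavily used, and round it online.

### 4.1 An algorithm for every $\theta>1$

*Outline of the algorithm.* Let $R$ be the bound in Theorem 3. Put $a=r\delta\theta\ge\delta$, $b=1+\delta+a$ and $k=1-1/\theta$. Define
$$\psi(\xi)=\min\{\delta\theta,a\mathrm e^{k\xi}\},\qquad\Psi(\xi)=\int_0^\xi\psi.$$
Apply the pricing rule to $\mathcal L_t$, and carry out the result as in Section 2.2. Agent $i$ has the constant price $\delta\alpha_i/b$. A token $u$ that has already been used with probability $x$ has $F_u(\Delta)=\psi(R(x+\Delta)/b)/b$.

*Proof (of Theorem 3).* We verify (2) with $\gamma=1/R$ for an edge $e=\{i,u\}$ of priority $\alpha$. Put $Q=RP_u$, $\xi=Rx/b$ and $\xi'=R(x+z(u))/b$.

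Every day $Rz(u)f_u=(\xi'-\xi)\psi(\xi')\ge\Psi(\xi')-\Psi(\xi)$. By induction, $Q\ge\Psi(\xi')$ and $Q\ge\Psi(\xi)/\delta$. Since $\psi\le a+k\Psi$,
$$bf_u\le\min\{\delta\theta,\ a+kQ\}.\tag{4}$$
We also have
$$\xi-\frac{\Psi(\xi)}{\delta\theta}\le\int_0^\infty(1-r\mathrm e^{ks})^+ds=\frac{r-1-\ln r}k=\frac Rb-1.$$
Thus $R(1-x)/b\ge\mu$, where $\mu=1-Q/\theta$.

If $Q\ge\alpha$, then (2) holds. Otherwise $\mu>0$. Let $x_i$ be the probability that $i$ has already been served. Then $P_i\ge x_i\alpha/b$, and (3) holds with $\nu_e\ge1-x-x_i$. Therefore
$$R(P_i+\nu_ew_e^+)\ge\frac Rb(x_i+\nu_e)\min\{\alpha,bw_e^+\}\ge\mu\min\{\alpha,\ (1+a)\alpha-bf_u\}.$$
We need this to be at least $\alpha-Q$. We have $\mu\alpha\ge\alpha-Q$ because $\alpha\le\theta$.

The other inequality, $\mu((1+a)\alpha-bf_u)\ge\alpha-Q$, is affine in $\alpha$ when $Q$ and $f_u$ are fixed. We check its endpoints using (4). At $\alpha=\theta$, the left side is at least $\mu\theta=\theta-Q$. At $\alpha=1$, it is at least $\mu(1-kQ)=1-Q+kQ^2/\theta\ge1-Q$. Lemma 1 completes the proof. ∎

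### 4.2 A fractional plan

Fix $B\ge2$ and $0<\varepsilon\le1/4$, and from now on let $a=1-1/B$. Give the tokens equal initial balances with sum $\varepsilon$. Apply the pricing rule to $\mathcal K_t=B\mathcal P_t$, with
$$F_u(\Delta)=\min\left\{2\theta,\max\left\{a,\frac{p_u}{1-\Delta}\right\}\right\},\qquad F_i(\Delta)=\min\left\{2\theta,\frac{p_i+\varepsilon\alpha_i}{B-\Delta}\right\}.$$
A fraction with nonpositive denominator is read as $+\infty$.

The resulting *plan* $(z^t)$ is deterministic and may overuse resources. The *load* of a resource $v$ is $\sum_tz^t(v)$.

**Lemma 3.** *The plan has utility at least $(1-2\varepsilon)\mathrm{OPT}$. Every agent has load at most $K=B\ln(B/\varepsilon)$. Every token has load at most $L=\rho+1/(B-1)$.*

*Proof.* If $z(v)>0$, some edge $e\ni v$ has nonnegative margin. Then $f_v\le\alpha_e\le\theta$, so the cap $2\theta$ is inactive. The definitions now give
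$$f_u\le\max\{a,P_u\},\qquad Bf_i\le P_i+\varepsilon\alpha_i\tag{5}$$
for all resources, with equality for those with $z(v)>0$.

*Utility.* Take $\nu_e=B$ in Lemma 1. If $f_u\le P_u$, then (5) gives
$$P_i+P_u+Bw_e^+\ge P_i+P_u+w_e\ge(1-\varepsilon)\alpha_i.$$
Otherwise $f_u\le a\le a\alpha_i$, and
$$P_i+Bw_e\ge P_i+\alpha_i-Bf_i\ge(1-\varepsilon)\alpha_i.$$
The utility is thus at least $(1-\varepsilon)\mathrm{OPT}-\varepsilon$, and $\mathrm{OPT}\ge1$.

*Agents.* On a day with $z(i)>0$,
$$B\alpha_i\ge P_i+\varepsilon\alpha_i=\frac{p_i+\varepsilon\alpha_i}{1-z(i)/B}\ge(p_i+\varepsilon\alpha_i)\,\mathrm e^{z(i)/B}.$$
Balances never decrease, so the load is at most $B\ln(B/\varepsilon)$.

*Tokens.* Let $P_1<\dots<P_n\le\theta$ be the evening balances of $u$ on the days with $z(u)>0$, and let $P_0=0$. The $j$th such day contributes at most
$$\frac{P_j-P_{j-1}/\delta}{\max\{a,P_j\}}$$
to the load. Let $k$ be the largest index with $P_k\le a$. The first $k$ days contribute at most $P_k/a\le1$, which suffices if $k=n$.

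Otherwise the first $k+1$ days contribute at most $P_k/a+1-P_k/(\delta P_{k+1})$. This is affine in $P_k\in[0,a]$, so it is at most the larger of $1$ and $1+(1-a/(\delta P_{k+1}))$. In either case, the load is at most
$$1+\sum_{j=1}^m\left(1-\frac{v_{j-1}}{\delta v_j}\right)$$
for some $m\ge0$ and $v_0,\dots,v_m\in[a,\theta]$.

We may assume $m\ge1$. By AM–GM, the last expression is at most $1+m(1-\chi)$, where $\chi=(a/\theta)^{1/m}/\delta$. If $\chi\ge1$ we are done. If $\chi<1$, the definition of $\rho$ and Bernoulli's inequality give
$$1+m(1-\chi)\le\rho+m\chi(a^{-1/m}-1)\le\rho+\frac1a-1=L.\qquad∎$$

### 4.3 Rounding the plan

We would like to serve each edge with probability $z_e/R$, for $R$ only slightly above $L$. Tokens are then almost fully used, while every other constraint is used only to a small fraction $\lambda$ of its capacity.

A union bound would require each token to keep a reserve of order $\lambda$. The next lemma reduces this to $\lambda^2$, up to logarithms. It gives each token two attempts and shows that both rarely fail.

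**Lemma 4.** *A fixed sequence of pieces is revealed online. Each piece $e$ has a weight $x_e>0$, one token and three labels. The total weight is at most $1-\eta$ on each token and at most $\lambda$ on each label, where $0<\eta<1$ is known. Put $\ell=1+4\ln(1/\eta)$, and suppose that*
$$576\lambda^2\ell^3\le\eta.$$
*Then pieces can be accepted online so that each $e$ is accepted with probability exactly $x_e$, and no two accepted pieces share a token or a label.*

*Proof.* By splitting pieces into copies, assume $x_e\le\eta/4$. Each piece tosses an independent coin, with a deterministic probability $h_e$ of heads specified below.

A piece is a *candidate* if it is one of the first two pieces of its token to show heads. A piece is *blocked* if it shares a label with an earlier candidate of another token. We accept a piece if it is an unblocked candidate and no earlier piece of its token was accepted. Accepted pieces therefore share no token or label.

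Let $Q_e$ be the probability that $e$ would be accepted if its coin showed heads. It depends only on earlier pieces. We set $h_e=x_e/Q_e$. Let $y_e$ be $1$ minus the weight of the earlier pieces of the same token, so that $y_e\ge\eta+x_e$. We prove by induction that
$$Q_e\ge y_e/2.\tag{6}$$
This gives $h_e\le2x_e/y_e\le1/2$, so the coin is well defined and $e$ is accepted with probability $x_e$.

Assume (6) for all pieces before $e$. For $f\le e$, let $n_f$ be the probability that no earlier piece of its token shows heads. By induction, $y_f$ is the probability that none of those pieces is accepted, so $n_f\le y_f$. For every $f<e$ and every token $v$, it follows that
$$h_fn_f\le2x_f,\qquad\sum_{g<e\text{ of }v}h_g\le2\sum_{g<e\text{ of }v}\ln\frac{y_g}{y_g-x_g}\le2\ln\frac1\eta.\tag{7}$$
Hence a piece $f<e$ is a candidate with probability
$$h_fn_f\Big(1+\sum_{g<f\text{ of the same token}}\frac{h_g}{1-h_g}\Big)\le2\ell x_f.$$

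Let $u$ be the token of $e$. From now on, $f$ and $g$ range over the pieces of $u$ up to $e$. For a token $v\ne u$, let $H_{vf}$ be the event that some candidate of $v$ preceding $e$ shares a label with $f$. Put $H_f=\bigcup_{v\ne u}H_{vf}$. These events do not depend on the coins of $u$, and $H_f$ occurs whenever $f$ is blocked. Since $f$ has three labels,
$$\Pr[H_f]\le\sum_v\Pr[H_{vf}]\le\beta,\qquad\text{where }\beta=6\lambda\ell.$$
Different tokens have independent coins, so
$$\Pr[H_f\cap H_g]\le\beta^2+\sum_v\Pr[H_{vf}\cap H_{vg}].$$
The candidates of one token carry at most six labels. Thus $\sum_gx_g\mathbf 1[H_{vg}]\le6\lambda$ in every outcome. As $\sum_gx_g\le1$, we obtain for each $f$
$$\sum_gx_g\Pr[H_f\cap H_g]\le\beta^2+6\lambda\beta\le2\beta^2.\tag{8}$$

Suppose no earlier piece of $u$ was accepted, and yet $e$ would not be accepted on heads. There are three possibilities.

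1. *No earlier piece of $u$ shows heads, and $H_e$ occurs.* This has probability at most $\beta y_e$.
2. *Exactly one earlier piece $g$ shows heads, and $H_g\cap H_e$ occurs.* Piece $g$ is the first head with probability at most $2x_g$. By (8) with $f=e$, this case has probability at most $4\beta^2$.
3. *The first two heads are $f<g<e$, and $H_f\cap H_g$ occurs.* These are the first two heads with probability $h_fh_gn_g/(1-h_f)\le4h_fx_g$. By (7) and (8), this case has probability at most $16\beta^2\ln(1/\eta)$.

Therefore $Q_e\ge(1-\beta)y_e-4\ell\beta^2$. The hypothesis says that $16\ell\beta^2\le\eta$. It gives $\beta\le1/4$ and $4\ell\beta^2\le y_e/4$, which proves (6). ∎

*Proof (of the upper bounds in Theorem 2).* If each edge of the plan is served with probability $z^t_e/R$, Lemma 3 gives ratio $R/(1-2\varepsilon)$. We achieve this in two ways.

First take $B=2$, $\varepsilon=1/(10\rho)$ and $R=L+K+B\le\rho+2\ln\rho+9$. Use the lottery of Section 2.2. By induction over the days, every edge has $\nu_e\ge1-(L+K)/R=B/R$. Since $z^t/B\in\mathcal P_t$, (3) implies $z^t/R\in\mathcal L_t$, so the lottery can carry out $z^t/R$. The ratio is $R+R/(5\rho-1)\le\rho+2\ln\rho+12$.

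Next take
$$B=2\rho^{1/4},\qquad\varepsilon=\frac1{4\rho^2},\qquad R=\rho+2\rho^{-1/4}.$$
Consider an edge $e=\{i,u\}$ with $z^t_e>0$, where $u$ belongs to category $c$. Divide the weight $z_e^t/R$ equally among $s_tq_{ct}$ pieces, indexed by $j\le s_t$ and $k\le q_{ct}$. Piece $(j,k)$ has token $u$ and the labels $i$, $(t,j)$ and $(c,t,k)$. Pieces that share no token or label form a feasible allocation.

Since $z^t\in B\mathcal P_t$, a label of the second or third kind has weight at most $B/R\le K/R$. Also $L\le\rho+\rho^{-1/4}$. The weight bounds of Lemma 4 therefore hold with
$$\lambda=K/R=O(\rho^{-3/4}\ln\rho),\qquad\eta=\rho^{-1/4}/R=\Theta(\rho^{-5/4})$$
as $\rho\to\infty$. Then $\lambda^2\ell^3=O(\rho^{-3/2}\ln^5\rho)=o(\eta)$. So Lemma 4 applies once $\rho$ exceeds an absolute constant, and the ratio is $R/(1-2\varepsilon)=\rho+O(\rho^{-1/4})$. For smaller $\rho$, the first bound suffices after enlarging $C$. ∎

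### 4.4 Tight example

*Proof (of the remaining claims in Theorem 2).* The lower bound is trivial if $\rho=1$. Otherwise let $m$ attain the maximum defining $\rho$, and put $r=\delta\theta^{1/m}>1$. Take one category, with all quotas and supplies equal to $1$. For $0\le j\le m$, agent $j$ has priority $\theta^{j/m}$ and can be available only on day $j+1$. Her utility on that day is $r^j$. In input $I_k$, exactly the agents $0,\dots,k$ appear.

An online algorithm serves agent $j$ with the same probability $x_j$ in all inputs $I_k$ with $k\ge j$. Ratio $R$ requires
$$\sum_{j\le k}x_jr^j\ge r^k/R\qquad(0\le k\le m).$$
Multiply the $k$th inequality by $r^{-k}-r^{-k-1}$ for $k<m$, and by $r^{-m}$ for $k=m$. Summing gives
$$1\ge\sum_jx_j\ge\frac{1+m(1-1/r)}R=\frac\rho R.$$

For the asymptotic formula, let $G(s)=1-\mathrm e^{-s}/\delta$, so that $\rho=1+\max_m m\,G((\ln\theta)/m)^+$. The function $\mathrm e^{1-1/\kappa}/\kappa$ increases from $0$ to $1$ on $(0,1)$, so $\kappa_\delta$ is well defined. The line $\kappa_\delta s$ is tangent to the concave function $G$ at $s_0=1/\kappa_\delta-1$. Hence $\rho\le1+\kappa_\delta\ln\theta$.

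Now let $m$ be the integer nearest to $(\ln\theta)/s_0$. Then $s=(\ln\theta)/m$ is within $O(1/m)$ of $s_0$, and $G(s)=\kappa_\delta s-O(1/m^2)$. For fixed $\delta$ this gives $\rho=1+\kappa_\delta\ln\theta-O(1/\ln\theta)$. ∎

In the same construction with $m=1$, a non-wasteful algorithm must serve agent $0$. Its ratio is therefore at least $\delta\theta$.

Randomization is also necessary. Take three categories of overall quota $1$. All daily quotas are $1$, except that $c_3$ has quota $0$ on day 1. The supplies are $s_1=1$ and $s_2=2$. For $j=1,2$, agent $i_j$ has priority $1$ and is eligible for $c_j$ and $c_3$. Agent $i'_j$ has priority $\theta$ and is eligible only for $c_j$.

On day 1, only $i_1$ and $i_2$ appear. A deterministic algorithm with finite ratio must serve some $i_j$. If only $i_j$ and $i'_j$ appear on day 2, its utility is $1$, while $\mathrm{OPT}=1+\delta+\delta\theta$.

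## 5 Running Time

The bounds above were proved with exact real numbers. We now explain why polynomially many bits suffice, up to any fixed additive loss. The algorithm of Section 3.1 needs only the order of the bids, which such precision determines except with exponentially small probability.

In Section 3.3, add a small fixed number to $\zeta(y)$ inside the definition of $f$. This raises prices, so Lemma 2 remains true, and it lowers $\gamma$ by at most that number. All our price functions then have Lipschitz constants of polynomial bit length.

Linear optimization over $\mathcal K_t$ takes one minimum cost flow computation per scenario. The ellipsoid method [22] therefore maximizes the concave objective to exponentially small error, and decomposes the result into schedules, in polynomial time. Because the gradient is Lipschitz, (1) holds up to an exponentially small error $\tau$. The edges with margin below $-\sqrt\tau$ have total weight at most $\sqrt\tau$, and we delete them. We round scenario probabilities to a fixed fine grid and round balances up. The inequalities in our proofs then hold with exponentially small errors, which add over polynomially many edges and days.

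Finally, $Q_e$ in Lemma 4 can be computed exactly. Write $U_f$ for the event that $f$ is unblocked. Then
$$Q_e=n_e\Pr[U_e]+n_e\sum_{g<e\text{ of the same token}}\frac{h_g}{1-h_g}\big(\Pr[U_e]-\Pr[U_e\cap U_g]\big).$$
Each probability here is a product over the other tokens, and each token has only quadratically many possible candidate sets. Rounding $h_e$ down amounts to applying the lemma with a slightly smaller $x_e$. The number of pieces is polynomial because $\rho\le1+\ln\theta$.

## 6 Conclusion

Under overall quotas, randomization reduces the dependence on the priority spread from linear to logarithmic. For fixed $\delta$ and growing $\theta$, the full problem is harder than allocating a single dose by only an additive $o(1)$. Under daily quotas alone, two days already give the worst case when $\delta\le1/4$.

The exact value of $R_1(\delta)$ for $\delta>1/4$ remains open. So does the exact value of $R_2(\delta,\theta)$ for a given $\theta$, and at $\theta=1$ we have not improved on the bound $1+2\delta$ of [1].
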